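# How Late Can You Know? Optimal Unpredictability for Co-Safe and Recurring Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controller synthesis for finite non-deterministic systems against an eavesdropper who knows the controller and shares its observations. A controller is $K$-step unpredictable if the eavesdropper can never be certain of a secret event $K$ or more steps in advance. Chen, Yang, Mangharam and Yin solved this problem for a given $K$, when the secret event is the completion of a co-safe task. We solve their problem for all $K$ at once, in time linear in the size of the observer. We also prove that it is 3EXPTIME-complete when the task is given as a formula. We then allow arbitrary LTL tasks and secret states that recur forever, and prove a cutoff theorem: if any $K$ is achievable, then so is $K=9N^2$, where $N$ is the number of states of the game used for synthesis without security. The quadratic order is tight. For fully observed systems with deterministic parity tasks, deciding whether some $K$ is achievable is polynomial-time equivalent to solving parity games, whereas deciding a given $K$ is EXPTIME-complete.

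**Keywords:** Information-Flow Security, Pre-Opacity, Controller Synthesis, Parity Games.

## 1. Introduction

A robot that reports its sensor readings over an insecure channel may reveal its future along with its past. An eavesdropper who knows the control policy can sometimes compute the exact instant of a critical event and prepare an attack for it. The designer would like this advance warning to be as short as possible.

Chen et al. (2022) formalized the requirement as *$K$-step unpredictability*, and we call $K$ the *horizon*. Their main theorem gives a sound and complete synthesis algorithm for a given horizon and a co-safe linear temporal logic (scLTL) task. The algorithm attaches a prediction vector to each state in a state estimate. It therefore ranges over as many as $(2^K+1)^{|X|}$ beliefs, where $X$ is the state set of the product of the system and the task automaton. Moreover, its secret event occurs only once. For a recurring event, there may be no achievable horizon even when the task can be enforced, and trying $K=0,1,2,\dots$ will never reveal this.

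*Our Contributions:* We keep the system and intruder models of Chen et al. and strengthen their theorem in three ways.

- For their problem, we compute the least horizon, and a controller attaining it, in time linear in the size of the ordinary observer. The controller needs at most three memory states per estimate. Under full observation, the time is linear in the product system (Theorem 1).
- For arbitrary LTL tasks and secret states, we decide whether any horizon is achievable. If one is, then a horizon quadratic in the size of the synthesis game is achievable, and the least horizon is computable (Theorems 2 and 3).
- We determine the complexity of deciding a given horizon. It is 3EXPTIME-complete for their problem, and EXPTIME-complete for recurring secrets with full observation and a deterministic parity task (Theorem 4).

*Related Work:* Unpredictability derives from the pre-opacity of Yang and Yin (2020). The closest later work is Cui et al. (2025), who enforce general prediction-based properties in discrete-event systems. Their model has unobservable events, which ours does not. Their prediction horizon is finite and given, and there is no temporal logic task.

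For a given $K$ and full observation, our requirement is a CTL\* formula with $K$ nested next operators, so CTL\* control applies (Jiang and Kumar, 2006). This gives no bound on $K$. Doyen and van den Bogaard (2022) ask whether a target of a Markov decision process can have positive probability at all late instants, and prove this coNP-complete. We need the analogous condition after every history, together with a task that is satisfied surely.

Several of our tools are borrowed. Proposition 3 is a quantitative form of a construction for sure parity with almost-sure reachability (Almagor et al., 2016; Berthon et al., 2017), and our graphs $E_t$ resemble the end components used there. The tightness example is the graph of Wielandt (1950). The 3EXPTIME bound uses counter encodings in the style of Vardi and Stockmeyer (1985). It also uses the universal quantifier implicit in good prefixes, which was exploited by Kupferman and Vardi (2001).

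## 2. Motivating Example

Consider the fully observed workspace of Chen et al. (2022). The robot starts in Region 1, and the table lists the possible outcomes of each input.

| Region | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| input $c_1$ | 2 | 4, 5 | 6 | 5, 6 | 4 | 6 |
| input $c_2$ | – | 3 | – | 3 | 6 | – |

The robot must visit Region 2 and then Region 6. Chen et al. synthesize a controller for $K=3$. A designer would also want to know the smallest possible $K$.

Now replace the self-loop at Region 6 by a move to Region 1. Require infinitely many visits to Region 6, and regard each visit as secret. If the moves $4\to3$, $4\to5$ and $5\to4$ are removed, the robot can still perform this patrol, and its route is still uncertain. However, every lap takes four steps, so all its arrivals are known from the outset. We will show that periodicity of this kind, together with the availability of non-determinism, decides whether a finite horizon exists.

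## 3. Preliminary

### 3.1 System Model

A system is a finite transition system $G=(X,x_0,U,\to,\mathcal{AP},L)$ with an observation map $H:X\to O$. Here $\to\ \subseteq X\times U\times X$ is the transition relation and $L:X\to2^{\mathcal{AP}}$ is the labeling. An input is *active* at $x$ if it labels a transition from $x$. Every state has an active input, and states with equal observations have the same active inputs. We write $\mathbf{NX}_u(q)$ for the set of $u$-successors of $q\subseteq X$.

### 3.2 Temporal Logic Specifications

Tasks are LTL formulas over $\mathcal{AP}$. The fragment scLTL is built from $\mathit{true}$ and literals using $\wedge$, $\vee$, next $\bigcirc$ and until $\mathsf U$. A finite word is a *good prefix* of $\varphi$ if all its infinite extensions satisfy $\varphi$. An scLTL task is *completed* at the first instant at which the trace is a good prefix.

The good prefixes are recognized by a deterministic automaton that can be built in doubly exponential time (Kupferman and Vardi, 2001). Following Chen et al., we take its product with $G$ and record the first acceptance. The product has sets of states $X_F\subseteq X_D$. A path ends in $X_D$ iff the task has been completed, and in $X_F$ iff this happened at its last instant. All successors of states in $X_D$ lie in $X_D\setminus X_F$.

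### 3.3 Controller

A controller $C$ maps each observation sequence to an input that is active for the last observation. In particular, the closed loop $G_C$ is live. We write $G_C\models\varphi$ if the traces of all its infinite paths satisfy $\varphi$.

## 4. Horizon-Optimal Synthesis Problems

### 4.1 Intruder Model and Security Requirement

The intruder knows $G$ and $C$ and observes through $H$. Fix a set $X_S\subseteq X$ of secret states. For an observation sequence $\mathbf o$ of $G_C$, let $\mathrm{Pred}_C(\mathbf o)$ be the set of all $m\ge0$ such that every path $\tau_1\tau_2$ of $G_C$ with $H(\tau_1)=\mathbf o$ and $|\tau_2|=m$ ends in $X_S$.

**Definition 1.** The controller $C$ is *$K$-step unpredictable* if $\mathrm{Pred}_C(\mathbf o)\subseteq[0,K)$ for all $\mathbf o$. It is *weakly unpredictable* if every set $\mathrm{Pred}_C(\mathbf o)$ is finite.

**Problem 1** (Chen et al., 2022). Given $G$, an scLTL task $\varphi$ and $K$, find a $K$-step unpredictable controller with $G_C\models\varphi$. The secret states are the states $X_F$ of the product.

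**Problem 2.** Do the same for an arbitrary LTL task and a given set $X_S\subseteq X$.

In either problem, $K^*\in\mathbb N\cup\{\infty\}$ denotes the least $K$ for which a solution exists. A solution for $K^*$ is a solution for every $K\ge K^*$.

### 4.2 Arenas and Problem Transformation

An *arena* has a finite state set $Q$, an initial state $q_0$, a secret set $S\subseteq Q$, and successor sets $\mathrm{Post}(q,u)\subseteq Q$. We call $(q,u)$ a *move* if $\mathrm{Post}(q,u)\ne\emptyset$, and every state must have a move. A move is *branching* if it has at least two successors. Put
$$N=|Q|,\qquad M=\sum_{q,u}|\mathrm{Post}(q,u)|.$$

A *strategy* is a tree whose nodes are labeled by moves. A node labeled $(q,u)$ has exactly one child with each state in $\mathrm{Post}(q,u)$. The root has state $q_0$ unless we say otherwise, and every node counts as its own descendant. Define
$$P(v)=\{m\geq 0:\text{all descendants of $v$ at distance $m$ have their states in }S\}.$$
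Definition 1 applies to strategies with $P(v)$ in place of $\mathrm{Pred}_C(\mathbf o)$. If $w$ is a descendant of $v$ at distance $j$, then
$$m+j\in P(v)\ \Longrightarrow\ m\in P(w)\qquad(m\ge0).\tag{1}$$
Hence a strategy is $K$-step unpredictable iff $K\notin P(v)$ for every $v$, as Chen et al. observed.

A *parity arena* also has priorities $c:Q\to\{2,3,\dots\}$, taking $d\le N$ distinct values. An infinite branch is *winning* if the largest priority that occurs infinitely often on it is even. A strategy is winning if all its branches are.

The *observer* of $G$ is the arena of state estimates reachable from $\{x_0\}$. Its set $\mathrm{Post}(q,u)$ consists of the non-empty sets $\mathbf{NX}_u(q)\cap H^{-1}(o)$ with $o\in O$. An estimate $q$ is secret iff $q\subseteq X_S$.

**Proposition 1.**

(a) Controllers correspond to strategies in the observer. Observation sequences $\mathbf o$ of the closed loop correspond to nodes $v$, and $\mathrm{Pred}_C(\mathbf o)=P(v)$.

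(b) For an LTL task $\varphi$, one can build a parity arena with the same correspondence, in which $G_C\models\varphi$ iff the strategy is winning. It has $N=2^{O(n\log n)}$ and $d=O(n)$, where $n=|X|2^{O(|\varphi|)}$. If $H$ is injective and the task is given as a deterministic parity automaton, the product of $G$ with that automaton suffices.

These are the usual arenas for synthesis without security. They do not depend on $K$.

## 5. Completion Values and Anchors

For $T\subseteq Q$, a *$T$-plan* is defined like a strategy, except that nodes with a state in $T$ are leaves and carry no input.

### 5.1 Completion Values

For Problem 1, take the observer of the product and let $D=\{q:q\subseteq X_D\}$. Assign a *value* in $\mathbb N\cup\{\bot\}$ to each node of a finite $D$-plan:

- a leaf has value $0$ if its state is in $S$, and $\bot$ otherwise;
- an inner node has value $m+1$ if all its children have the same integer value $m$, and $\bot$ otherwise.

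We order $\bot$ below $0$.

**Proposition 2.** A controller solves Problem 1 iff cutting its strategy at the first visits to $D$ gives a finite $D$-plan with all values below $K$. Every finite $D$-plan from $q_0$ arises from a controller.

### 5.2 Hopeful Plans

Now fix a parity arena. A $T$-plan is *hopeful* if all its infinite branches are winning and every node has a leaf among its descendants. For $T\subseteq B\subseteq Q$, let $\mathrm{Hope}(B,T)$ be the set of states from which there is a hopeful $T$-plan using only states of $B$.

**Proposition 3.** The set $W=\mathrm{Hope}(B,T)$ can be computed by solving one parity game of size polynomial in $M$ with $O(d)$ priorities. The solution gives a hopeful $T$-plan from each $q\in W$ that stays in $W$ and in which every node has a descendant leaf within distance $N^2$. Together, these plans need at most $N^2$ memory states.

### 5.3 Anchors and Their Properties

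For a state $t$ of even priority, put
$$B_t=\{q:c(q)\le c(t)\},\qquad W_t=\mathrm{Hope}(B_t,\{t\}).$$
A move $(q,u)$ is *$t$-safe* if $q\in W_t$ and $\mathrm{Post}(q,u)\subseteq W_t$. Let $E_t$ be the directed graph of the $t$-safe moves, restricted to the states reachable from $t$ by such moves. It is strongly connected, because the plans of Proposition 3 lead back to $t$ by $t$-safe moves.

If $E_t$ has an edge, its *period* $\pi$ is the greatest common divisor of the lengths of its closed walks. All walks from $t$ to a given state have the same length modulo $\pi$. This residue divides the states of $E_t$ into $\pi$ *cyclic classes*.

**Definition 2.** A state $t$ of even priority is an *anchor* if one of the following holds:

- **(A1)** $E_t$ contains a branching $t$-safe move, and each of its cyclic classes contains a state outside $S$;
- **(A2)** $t$ lies on a cycle of non-branching moves whose states are all in $B_t\setminus S$.

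We write $\mathrm{Anc}$ for the set of anchors.

The next two results show that an anchor must always remain reachable, and that reaching one is enough.

**Proposition 4.** In a winning, weakly unpredictable strategy, every node has a descendant whose state is an anchor.

**Proposition 5.** From every anchor there is a winning, $9N^2$-step unpredictable strategy with $O(N^3)$ memory states whose root $v$ satisfies $P(v)\subseteq[0,4N^2)$.

## 6. Controller Synthesis Procedures

### 6.1 Co-Safe Tasks

Algorithm 1 propagates values backwards, smallest first. For each estimate $q$, the label set $\Lambda(q)$ holds at most two integers and possibly $\bot$. Two integers suffice because, at a branching move, one of them must differ from the value chosen for a sibling.

**Algorithm 1: Optimal Unpredictable Controller Synthesis**

1. Set $k=0$ and $\Lambda(q)=\emptyset$ for all $q$. Create a pool containing $(q,0)$ for each $q\in S$ and $(q,\bot)$ for each $q\in D\setminus S$.
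2. While the pool is non-empty and $\Lambda(q_0)=\emptyset$:
   - (a) Remove an entry $(p,m)$ with least key $m$.
   - (b) Discard it and start the next iteration if $\bot\in\Lambda(p)$, or if $m\in\Lambda(p)$, or if $m\ne\bot$ and $|\Lambda(p)|=2$.
   - (c) Otherwise *accept* it: add $m$ to $\Lambda(p)$, and set $k=\max(k,m+1)$ if $m\ne\bot$.
   - (d) Examine each move $(q,u)$ such that $q\notin D$, $p\in\mathrm{Post}(q,u)$, and all successors have non-empty label sets. Insert $(q,m+1)$ if $m\ne\bot$ and either the move is non-branching or all its successors have label set $\{m\}$. Otherwise insert $(q,\bot)$.
3. Return $k$ if $\Lambda(q_0)\ne\emptyset$, and $\infty$ otherwise.

**Theorem 1.** For Problem 1, Algorithm 1 returns $K^*$. Given the observer, it takes $O(M)$ unit-cost operations. If $K^*<\infty$, it yields a solution for $K^*$ with at most three memory states per estimate.

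Here $M\le|U||O|2^{|X|}$, where $X$ is the state set of the product. Under full observation, $M$ is at most the number of transitions of the product.

### 6.2 General Tasks and Recurring Secrets

**Theorem 2 (Cutoff).** For a parity arena with $N$ states, the following are equivalent:

1. there is a winning, weakly unpredictable strategy;
2. $q_0\in\mathrm{Hope}(Q,\mathrm{Anc})$;
3. there is a winning, $9N^2$-step unpredictable strategy with $O(N^4)$ memory states.

In particular, $K^*=\infty$ or $K^*\le9N^2$. One can decide which case holds, and construct the strategy in (3), in polynomial time plus the time to solve $N+1$ parity games of polynomial size with $O(d)$ priorities.

Conversely, for every $N\ge3$ there is a fully observed $N$-state system, with task $\mathit{true}$, such that $(N-1)^2<K^*<\infty$.

**Corollary 1.** For Problem 2, deciding whether $K^*<\infty$ is 2EXPTIME-complete. For fully observed systems with a deterministic parity automaton as task, it is equivalent to solving parity games under polynomial-time Turing reductions. In that case it is decidable in quasi-polynomial time.

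**Theorem 3.** For a parity arena and a given $K$, let $\kappa=\min(K,9N^2)$. One parity game with $O(3^\kappa M)$ edges and $O(d)$ priorities decides whether a winning, $K$-step unpredictable strategy exists, and yields one if so. Consequently, $K^*$ is computable for Problem 2, as is an optimal controller when $K^*<\infty$.

### 6.3 Exact Complexity

**Theorem 4.** Let $K$ be given in binary.

(a) Consider Problem 2 with full observation and a deterministic parity automaton as task. Deciding whether $K^*\le K$ is EXPTIME-complete. Hardness holds even for unary $K$ and the task $\mathit{true}$.

(b) Deciding whether Problem 1 has a solution is 3EXPTIME-complete. Hardness holds even for $K=1$ and a system that is fixed apart from propositions that never hold in it.

Without the security requirement, Problem 1 is in 2EXPTIME by Proposition 1(b). Hiding the instant of the first good prefix therefore costs a full exponential.

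## 7. Illustrative Case Study

We return to Section 2. For the co-safe task, Algorithm 1 gives label $0$ to the first arrival in Region 6, and then label $1$ to Regions 3 and 5. The move $(4,c_1)$ now has successors labeled $1$ and $0$, so Region 4 receives $\bot$. This label passes to Regions 2 and 1 before any entry with key $2$ is removed. Thus $K^*=2$.

For the patrol, give Region 6 priority $4$ and all other regions priority $3$. Then $E_6$ is the whole workspace. It has cycles of lengths four and five, so its period is one. Since $(2,c_1)$ is branching, Region 6 is an anchor, and a finite horizon exists.

After the three moves are removed, the period is four and $\{6\}$ is a cyclic class. There is no anchor. By Theorem 2, no controller for the patrol is even weakly unpredictable.

## 8. Conclusion

For co-safe tasks, the optimal horizon can be found in one pass over the observer. For general LTL tasks and recurring secrets, anchors characterize the existence of a finite horizon and give a quadratic cutoff. We have not optimized the constant $9$. All our results concern deterministic controllers and an intruder with the controller's observations.

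## References

- Almagor, S., Kupferman, O., and Velner, Y. (2016). Minimizing expected cost under hard Boolean constraints, with applications to quantitative synthesis. *CONCUR*.
- Berthon, R., Randour, M., and Raskin, J.-F. (2017). Threshold constraints with guarantees for parity objectives in Markov decision processes. *ICALP*. arXiv:1702.05472.
- Calude, C., Jain, S., Khoussainov, B., Li, W., and Stephan, F. (2017). Deciding parity games in quasipolynomial time. *STOC*.
- Chandra, A., Kozen, D., and Stockmeyer, L. (1981). Alternation. *J. ACM*, 28(1).
- Chen, Y., Yang, S., Mangharam, R., and Yin, X. (2022). You don't know when I will arrive: Unpredictable controller synthesis for temporal logic tasks. arXiv:2211.12803.
- Cui, B., Chen, Y., Giua, A., and Yin, X. (2025). On prediction-based properties of discrete-event systems: Notions, applications and supervisor synthesis. arXiv:2510.04616.
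- Doyen, L. and van den Bogaard, M. (2022). Bounds for synchronizing Markov decision processes. arXiv:2204.12814.
- Emerson, E. A. and Jutla, C. (1991). Tree automata, mu-calculus and determinacy. *FOCS*.
- Jiang, S. and Kumar, R. (2006). Supervisory control of discrete event systems with CTL\* temporal logic specifications. *SIAM J. Control Optim.*, 44(6).
- Kupferman, O. and Vardi, M. (2001). Model checking of safety properties. *Formal Methods in System Design*, 19(3).
- Piterman, N. (2007). From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science*, 3(3).
- Rosner, R. (1992). *Modular Synthesis of Reactive Systems*. PhD thesis, Weizmann Institute.
- Vardi, M. and Stockmeyer, L. (1985). Improved upper and lower bounds for modal logics of programs. *STOC*.
- Vardi, M. and Wolper, P. (1994). Reasoning about infinite computations. *Information and Computation*, 115(1).
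- Wielandt, H. (1950). Unzerlegbare, nicht negative Matrizen. *Math. Z.*, 52.
- Yang, S. and Yin, X. (2020). Secure your intention: On notions of pre-opacity in discrete-event systems. arXiv:2010.14120.

## Appendix A. Proofs

Finite parity games have positional winning strategies that are uniform over the winning region (Emerson and Jutla, 1991). A game with $m$ edges and $d$ priorities can be solved in time $m^{O(d)}$, and also in quasi-polynomial time (Calude et al., 2017).

### Proof of Proposition 1

(a) The states of an estimate share an observation. Hence an input gives a move iff it is active at all of them. By induction on $\mathbf o$, the estimate at the node of $\mathbf o$ is the set of endpoints of paths of $G_C$ with observation $\mathbf o$. The endpoints of the $m$-step extensions of these paths form the union of the estimates at distance $m$ below that node. This union lies in $X_S$ iff each of those estimates is secret.

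(b) There is a Büchi automaton for $\neg\varphi$ with $2^{O(|\varphi|)}$ states (Vardi and Wolper, 1994). Build an $n$-state Büchi automaton that reads $u_0o_1u_1o_2\cdots$, guesses a consistent path of $G$, and checks that its trace satisfies $\neg\varphi$. Its complement has a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities (Piterman, 2007).

Take the product of this automaton with the observer. By determinism, the strategy trees and the sets $P(v)$ are unchanged. A branch is winning iff all paths consistent with it satisfy $\varphi$. As the branch varies, these are exactly the infinite paths of $G_C$. If $H$ is injective, branches are paths, so the task automaton can be used directly. ∎

### Proof of Proposition 2

Suppose $G_C\models\varphi$. By König's lemma, all paths are in $X_D$ from some common instant on, so the cut tree is finite. Conversely, if the cut tree is finite, then every path reaches $X_D$.

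Nodes strictly below the cut have states in $D\setminus S$, so they have $P(v)=\emptyset$. Inner nodes of the plan are non-secret, since $S\subseteq D$. Induction from the leaves now gives $P(v)=\{m\}$ if $v$ has integer value $m$, and $P(v)=\emptyset$ if it has value $\bot$. This proves the equivalence. Any finite $D$-plan extends to a strategy by arbitrary moves. ∎

### Proof of Proposition 3

Consider a game whose controller positions are the pairs $(q,e)$ with $q\in B$ and $e\in c(Q)$. There are at most $N^2$ of them. If $q\in T$, the controller wins. Otherwise it selects a move $(q,u)$ with $\mathrm{Post}(q,u)\subseteq B$, losing if there is none, and nominates a successor $p$. The environment then selects $p'\in\mathrm{Post}(q,u)$.

- If $p'=p$, play proceeds to $(p,\max(e,c(p)))$ and emits priority $1$.
- If $p'\ne p$, play proceeds to $(p',c(p'))$ and emits priority $e$. We call this a *deviation*.

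Start from $(q,c(q))$. Each deviation emits the largest priority of the segment that it ends. So the controller wins an infinite play iff there are infinitely many deviations and the state sequence is winning.

Suppose $q\in W$. The controller follows a hopeful plan and always nominates a child on a shortest path to a leaf. The distance to a leaf decreases whenever the environment does not deviate. Hence every infinite play has infinitely many deviations. It also follows a winning branch, so the controller wins.

Conversely, a positional winning strategy unfolds into a $T$-plan in $B$ whose infinite branches are winning. Follow the nominations from any node. No position can repeat, since the environment could then avoid deviating forever. So a leaf is reached within $N^2$ steps, and the plan is hopeful. Subtrees of hopeful plans are hopeful, so all its states lie in $W$. The positions $(q,e)$ serve as memory. ∎

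### Proof of Proposition 4

Let $R(w)$ be the set of moves that label descendants of $w$. Among the descendants of the given node, choose $w$ with $|R(w)|$ least, and put $R=R(w)$. Then $R(w')=R$ for every descendant $w'$ of $w$.

Let $F$ be the graph of the moves in $R$. From every descendant of $w$, we can descend to every state of $F$. Hence $F$ is strongly connected, and some branch through $w$ visits exactly the states of $F$ infinitely often. That branch is winning. Therefore a state $t$ of largest priority in $F$ has even priority, and all states of $F$ lie in $B_t$.

Take the subtree at any descendant of $w$ and cut it at the first visits to $t$. The result is a hopeful $\{t\}$-plan in $B_t$. Thus all states of $F$ lie in $W_t$, all moves of $R$ are $t$-safe, and $F$ is a subgraph of $E_t$.

Choose a descendant $z$ of $w$ with state $t$. Since $P(z)$ is finite, $z$ has a non-secret descendant at every sufficiently large distance.

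If $R$ contains a branching move, these descendants provide a non-secret state in each cyclic class of $E_t$, so (A1) holds.

Otherwise, the subtree at $z$ is a single path, and it has only finitely many secret nodes. Every state of $F$ recurs on this path, so $F$ has no secret state. Any cycle of $F$ through $t$ then gives (A2). ∎

### Proof of Proposition 5

Under (A2), repeat the cycle forever, taking it to be simple. The only branch is winning and has no secret state.

Assume (A1). All walks below lie in $E_t$ and use $t$-safe moves. Fix a branching $t$-safe move $(b,u)$ in $E_t$, with distinct successors $p$ and $p'$.

*Step 1: a finite comb.* We build a finite tree of walks starting at $t$.

Take a shortest walk from $t$ to $b$, and call its last node $b_0$. Attach to $b_0$ the *return tooth*, which is the step to $p'$ under $u$ followed by a shortest walk to $t$. Let $\ell$ be the depth of its end. Then $1\le\ell\le2N-1$, and the period $\pi$ divides $\ell$.

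For $j=1,\dots,\ell$, attach to $b_{j-1}$ the step to $p$ under $u$, followed by a shortest walk to $b$. Call the new last node $b_j$. Its depth is at most $N-1+jN$.

Finally, attach to each $b_j$ with $j\ge1$ a tooth that starts with the step to $p'$ under $u$ and ends in a non-secret state at a depth
$$h_j\equiv j\pmod\ell.$$
To see that this is possible, let $h$ be the depth after the first step of the tooth. Then $p'$ lies in class $h\bmod\pi$. By (A1), there is a non-secret state $s$ in class $j\bmod\pi$. In a strongly connected graph of period $\pi$, walks from $p'$ to $s$ exist for all large lengths congruent to $j-h$ modulo $\pi$. Since $\pi\mid\ell$, some such walk has length congruent to $j-h$ modulo $\ell$. A shortest walk with this property repeats no pair (state, length modulo $\ell$), so its length is below $N\ell$.

The height of the comb is therefore at most $N-1+2N\ell<4N^2$. It has $\ell+1$ leaves, and hence $O(N^3)$ nodes. Each inner node prescribes a single input.

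*Step 2: the strategy.* Play in rounds, each starting at $t$. In a round, use the inputs of the comb until the play leaves the comb or reaches one of its leaves. This takes at least one and fewer than $4N^2$ steps, and it ends in $W_t$. Then follow the plan of Proposition 3 for $(B_t,\{t\})$. Start a new round when that plan reaches $t$, which is immediately if the current state is $t$. The strategy has $O(N^3)$ memory states.

All visited states lie in $B_t$. A branch with infinitely many rounds visits $t$ infinitely often, so it is winning. Any other branch ends with an infinite branch of a hopeful plan, so it is winning too.

*Step 3: unpredictability.* Let a round start at node $v$. By following the return tooth repeatedly, we find a round starting at distance $i\ell$ below $v$ for every $i\ge0$. Thus $v$ has non-secret descendants at all distances $i\ell+h_j$. The numbers $h_j$ are below $4N^2$ and cover all residues modulo $\ell$. Hence $P(v)\subseteq[0,4N^2)$.

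Every node has a descendant within distance $4N^2+N^2$ at which a round starts. By (1), every node $w$ satisfies $P(w)\subseteq[0,9N^2)$. ∎

### Proof of Theorem 1

Apart from the initial entries, an integer key $m+1$ is inserted only just after the key $m$ is removed. So integer keys are removed in non-decreasing order. Each state accepts at most three labels, so the loop terminates.

*Soundness.* With each entry $(q,m')$ we associate a finite $D$-plan from $q$ of value $m'$, whose immediate subtrees are plans of previously accepted entries. Initial entries get one-node plans. An entry $(q,m+1)$ uses label $m$ at every successor.

Consider an entry $(q,\bot)$ inserted in step 2(d). If some successor has label $\bot$, use that label, with arbitrary labels at the other successors. Otherwise the move is branching, and two different integers occur among the labels of its successors. We can then choose different integers at two different successors. Indeed, if both integers occur at one successor, then one of them differs from any given label of another successor. The resulting plan has value $\bot$.

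Every node in the plan of an accepted entry corresponds to an accepted entry, so all its values are below $k$. By Proposition 2, a finite output $k$ satisfies $K^*\le k$. Outside $D$, the controller only remembers the current accepted entry. Inside $D$, it plays a fixed move at each estimate. This gives the memory bound.

*Optimality.* Suppose that a finite $D$-plan from $q_0$ has all values below $K$. Run the loop without the test on $\Lambda(q_0)$, and stop as soon as the pool has no key below $K$. At that point, the removed entries are exactly the inserted entries with key below $K$.

Say that $q$ *covers* $m$ if $\Lambda(q)$ contains $\bot$, or contains $m$, or contains two integers smaller than $m$. Because integer keys are removed in order, $q$ covers $m$ for every removed entry $(q,m)$.

We prove by induction that the state of each node of the plan covers the value of that node. Leaves correspond to initial entries. Consider an inner node with move $(q,u)$ and value $m$. By induction, all successors have labels. So the move was examined at the last acceptance among its successors, when their label sets were already final.

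If the move ever inserted $(q,\bot)$, we are done. This includes the case in which some successor has label $\bot$. In the remaining cases, no successor has label $\bot$, and so all children have integer values.

- Suppose the move is branching. At its last examination, all successors had the same label set $\{a\}$, and $(q,a+1)$ was inserted. By induction every child has value $a$. Hence $m=a+1$, and $q$ covers $m$.
- Suppose the move has a single successor $p$. If $m-1\in\Lambda(p)$, then $(q,m)$ was inserted. Otherwise, $\Lambda(p)$ contains integers $a<a'<m-1$, and both $(q,a+1)$ and $(q,a'+1)$ were inserted and removed. Since $q$ covers both keys, $\Lambda(q)$ contains $\bot$ or two integers below $m$.

Thus $q_0$ receives a label before any key of at least $K$ is removed, and the algorithm returns $k\le K$. Together with soundness, this shows that the output is $K^*$.

*Running time.* For each move, maintain the number of unlabeled successors. Also record whether all labels accepted at its successors equal a single integer, and if so which one. Each acceptance then costs $O(1)$ per incoming edge.

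A non-branching move inserts at most three entries. A branching move inserts at most one integer entry, and we suppress its repeated insertions of $\bot$. Storing the child pointers of all entries therefore costs $O(M)$. At any time, the pool contains only $\bot$ and at most two consecutive integers as keys, so three lists implement it. ∎

### Proof of Theorem 2

(3) implies (1) by definition.

Assume (1), and cut the strategy at the first visits to anchors. By Proposition 4, the result is a hopeful $\mathrm{Anc}$-plan. This gives (2).

Assume (2). Follow the plan of Proposition 3 for $(Q,\mathrm{Anc})$. On reaching an anchor, switch permanently to its strategy from Proposition 5. All branches are winning. Every node before the switch has a switching descendant within distance $N^2$, so it satisfies $P(v)\subseteq[0,5N^2)$ by implication (1) of Section 4.2. All other nodes satisfy $P(v)\subseteq[0,9N^2)$. There are at most $N$ anchors, so the memory is $O(N^4)$. This gives (3).

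We need one game for each set $W_t$ and one for $\mathrm{Hope}(Q,\mathrm{Anc})$. Periods, cyclic classes, cycles and combs are found by graph searches in polynomial time.

For the lower bound, take states $1,\dots,N$, initial state $1$, and a single input. The transitions are $i\to i+1$ for $i<N$, together with $N\to1$ and $N\to2$. Only state $1$ is non-secret. The graph is strongly connected with period one, so $K^*<\infty$.

The non-empty walks from $1$ to $1$ have lengths $N+aN+b(N-1)$ with $a,b\ge0$. Suppose that such a length equals $(N-1)^2$. Then $N-1$ divides $a+1$, so the length is at least $N(N-1)$, a contradiction. Hence $(N-1)^2\in P(\text{root})$. ∎

### Proof of Corollary 1

Apply Theorem 2 to the arenas of Proposition 1(b). For LTL, the games are solved in time $M^{O(d)}$, which is doubly exponential in the input. In the fully observed parity case, they have polynomial size.

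For the lower bounds, take $X_S=\emptyset$. The two problems then include, respectively, LTL games, which are 2EXPTIME-hard (Rosner, 1992), and parity games. ∎

### Proof of Theorem 3

By Theorem 2, the horizon $K$ is achievable iff $\kappa$ is. We track pending obligations as in a standard tableau. This is a one-sided form of the prediction vectors of Chen et al., with one vector per arena state.

The positions are the pairs $(q,I)$ with $\kappa\in I\subseteq\{0,\dots,\kappa\}$, and they have priority $c(q)$. Play starts at $(q_0,\{\kappa\})$. The controller loses if $0\in I$ and $q\in S$. Otherwise it selects a move $(q,u)$ and partitions $\{i-1:i\in I,\ i\ge1\}$ into possibly empty sets $J_p$, one for each $p\in\mathrm{Post}(q,u)$. The environment selects $p$, and play continues at $(p,J_p\cup\{\kappa\})$.

A winning game strategy unfolds into a winning arena strategy. Induction on $i$ shows that $i\notin P(v)$ whenever $i$ belongs to the set $I$ at $v$. In particular, $\kappa\notin P(v)$ for all $v$.

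Conversely, take a winning, $\kappa$-step unpredictable strategy. The controller can follow it while maintaining $I\cap P(v)=\emptyset$. Indeed, if $i\ge1$ and $i\notin P(v)$, then some child $w$ has $i-1\notin P(w)$, and $i-1$ is assigned to that child. This wins the game.

To obtain the size bound, present the successors one at a time. For the current successor, the controller offers a subset of the obligations not yet assigned. The environment either accepts or passes to the next successor. For the last successor, all remaining obligations must be offered and accepted. The offers along a sequence of passes form a partition, so the game is equivalent. There are $3^\kappa$ pairs (remaining set, offered subset), which gives $O(3^\kappa M)$ edges.

Trying $K=0,\dots,9N^2$ computes $K^*$. ∎

### Proof of Theorem 4

The upper bound in (a) follows from Theorem 3, since $(3^{9N^2}M)^{O(d)}$ is exponential in the input. In (b), the product is doubly exponential and its observer is triply exponential, so Theorem 1 gives the upper bound.

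For hardness, we use the fact that alternating space $s$ equals deterministic time $2^{O(s)}$ (Chandra et al., 1981). Fix an alternating machine that always halts and has binary branching. Write its configurations as *rows* $\gamma_1\cdots\gamma_s$ over a fixed alphabet $\Gamma$, with fixed boundary symbols $\gamma_0$ and $\gamma_{s+1}$.

At each row, the controller chooses a bit $a$ and the environment chooses a bit $e$. The bit $a$ is used at existential configurations, and $e$ at universal ones. Cell $j$ of the next row is $f(\gamma_{j-1},\gamma_j,\gamma_{j+1},a,e)$ for a fixed function $f$. Halting rows repeat forever and are marked by a symbol $\mathsf{acc}$ or $\mathsf{rej}$. The initial row is not halting. The machine accepts iff the controller can force $\mathsf{acc}$, or equivalently, avoid $\mathsf{rej}$.

**Part (a).** Let $s$ be polynomial, and put $K=1+2|\Gamma|s$. The *main states* of the system are traversed in rounds of $K$ steps. A round consists of a header, followed by the slots
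$$(j,e,\gamma)\in\{1,\dots,s\}\times\{0,1\}\times\Gamma$$
in lexicographic order.

On entry to a header, a bit $e^-$ is chosen non-deterministically. In the initial header, $e^-=0$. All other transitions between main states are determined by the input. Through its inputs, the controller chooses a bit $a$ on leaving the header, and it writes a row one symbol at a time. At slot $(j,e,\gamma)$, the state stores the slot, the bits $a$ and $e^-$, the window $(\gamma_{j-1},\gamma_j,\gamma_{j+1})$, and a flag for the first round. The first row must be the initial row, and $\mathsf{rej}$ can never be written.

A slot state is non-secret iff $e=e^-$ and $\gamma=\gamma_j$. Headers are secret. A slot state is *bound* if
$$\gamma=f(\gamma_{j-1},\gamma_j,\gamma_{j+1},a,e).$$
All other main states are *free*. Every move at a free state has an extra successor $z_1$, which starts a chain $z_1\to\dots\to z_K\to z_K$. Only $z_K$ is non-secret in this chain. The system has polynomial size.

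Nodes at free states or chain states have $z_K$ at distance $K$, so they satisfy $K\notin P(v)$. Now let $v$ be at a bound slot $(j,e,\gamma)$. Its descendants at distance $K$ that lie in the chain entered it at distance at least two, so they are secret. Its only other descendants at distance $K$ are two nodes at the same slot of the next round, one for each environment bit. Therefore $K\notin P(v)$ iff the row written after environment bit $e$ has $\gamma$ in cell $j$.

In each round there is exactly one bound slot for each pair $(j,e)$. So a controller is $K$-step unpredictable iff it always writes the correct next row. Such a controller exists iff the machine accepts.

**Part (b).** Let $s=2^{2^n}$, where $n$ is polynomial in the length of the machine's input.

*Encoding.* A *digit* consists of $n$ index bits followed by one value bit. Index bits and value bits use different letters. A *cell* is a letter of $\Gamma$ followed by $2^n$ digits with indices $0,\dots,2^n-1$. Its value bits spell its address, most significant bit first. A row lists the cells with addresses $0,\dots,s-1$ and ends with a separator $\#_e$ that carries the environment's bit. Let $\Sigma$ be this fixed alphabet.

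*The system.* The states are $x_0$, $\mathsf{stop}$, $\mathsf{end}$, and all triples $(\sigma,a,\mu)\in\Sigma\times\{0,1\}\times\{0,1,2\}$. From $x_0$ or any triple, input $a\in\{0,1\}$ leads to every triple with middle component $a$, and a third input leads to $\mathsf{stop}$. The remaining transitions are $\mathsf{stop}\to\mathsf{end}\to\mathsf{end}$.

Propositions identify $\mathsf{stop}$, $\mathsf{end}$ and the components of triples. The observation hides only the *mark* $\mu$, where $0$ means unmarked. There are further propositions $k_1,\dots,k_n$ that hold nowhere in the system.

The visible part of a run before $\mathsf{stop}$ is a word over $\Sigma\times\{0,1\}$, and every marking of that word is possible. The controller's bit for a row is the bit recorded at its separator. Call a finite or infinite word *correct* if it is the encoding of a play of the machine, or a prefix of one.

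*Detecting errors.* We define an LTL formula $\theta(k)$ on finite marked words, with Boolean parameters $k\in\{0,1\}^n$. It says that some position is marked and that one of the conditions below holds. Each condition requires all the letters it mentions to be present. Conditions 3 and 5 also require each of the marks $1$ and $2$ to occur exactly once, in that order.

1. The local format is violated. The format requires a $\Gamma$-letter at the start and after each separator, and a digit of index $0$ after each $\Gamma$-letter. After a digit of index $i<2^n-1$, it requires a digit of index $i+1$. After a digit of index $2^n-1$, it requires a $\Gamma$-letter or a separator.
2. The first cell of a row has a value bit $1$, or a cell with a value bit $0$ is followed by a separator, or a cell whose value bits are all $1$ is followed by a $\Gamma$-letter.
3. The marks begin two digits with the same index in consecutive cells of a row, and their value bits violate the increment rule. This rule says that a bit flips iff all later value bits of the earlier cell are $1$.
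4. The first row contains a wrong $\Gamma$-letter.
5. The marks begin two complete cells in consecutive rows, and their value bits of index $k$ agree. Moreover, the letter at mark $2$ differs from $f$ applied to the window at mark $1$ and the bits at the separator between the marks.
6. The letter $\mathsf{acc}$ occurs.

Each condition has a formula of polynomial size. Condition 1 compares letters at distance $O(n)$, and conditions 2 and 6 have constant size. Condition 3 compares the two indices bit by bit. Condition 4 passes over the cells that hold the machine's input using nested, un-negated until operators. In condition 5, the value bit of index $k$ in the cell marked $\mu$ is read by
$$\Diamond\Big(\mathsf{mark}_\mu\wedge\bigcirc\Big(\mathsf{bit}\ \mathsf U\ \big(\textstyle\bigwedge_{i=1}^n\bigcirc^{i-1}\mathsf{ix}(k_i)\wedge\bigcirc^n\mathsf{val}_1\big)\Big)\Big).$$
Here $\mathsf{bit}$ denotes any index or value bit, $\mathsf{ix}(k_i)$ denotes the index bit equal to $k_i$, and $\mathsf{val}_1$ denotes the value bit $1$. The rest of condition 5 has constant size.

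Call a finite word *certified* if some marking of it satisfies $\theta(k)$ for all $k$. Only condition 5 depends on $k$. On a well-formed word, requiring it for all $k$ forces the two marked cells to have the same address. This has two consequences.

- **(C1)** A correct finite word without $\mathsf{acc}$ is not certified.
- **(C2)** An infinite word that is incorrect or contains $\mathsf{acc}$ has a certified prefix.

For (C2), suppose that no marked prefix satisfies any of conditions 1–4. Then the word is a sequence of correctly addressed rows, beginning with the initial row. Any remaining error is a violation of $f$, which condition 5 detects.

*The task.* Put $\theta$ in negation normal form. Translate it into an scLTL formula $\theta'$ that treats the first $\mathsf{stop}$ as the end of the word:

| Finite-word formula | Translation |
|---|---|
| strong next $\psi$ | $\bigcirc(\neg\mathsf{stop}\wedge\psi')$ |
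| weak next $\psi$ | $\bigcirc(\mathsf{stop}\vee\psi')$ |
| $\psi$ until $\chi$ | $(\neg\mathsf{stop}\wedge\psi')\,\mathsf U\,(\neg\mathsf{stop}\wedge\chi')$ |
| $\psi$ release $\chi$ | $(\neg\mathsf{stop}\wedge\chi')\,\mathsf U\,(\mathsf{stop}\vee(\psi'\wedge\chi'))$ |
| parameter literal $\lambda\in\{k_i,\neg k_i\}$ | $\neg\mathsf{stop}\ \mathsf U\,(\mathsf{stop}\wedge\bigcirc\lambda)$ |

Other literals and the Boolean connectives are unchanged. Release operators are nested only to bounded depth, so $\theta'$ has polynomial size. Set
$$\varphi=\big(\Diamond\mathsf{stop}\wedge\bigcirc(\neg\mathsf{stop}\wedge\theta')\big)\vee\Diamond\mathsf{end}.$$

A trace of the system that has not reached $\mathsf{stop}$ is not a good prefix. A trace that has reached $\mathsf{end}$ is one. Now consider a trace ending at $\mathsf{stop}$. Its infinite extensions need not be traces of the system, so they can avoid $\mathsf{end}$ and assign any value to $k$ in the next letter. Hence this trace is a good prefix iff its marked word satisfies $\theta(k)$ for all $k$.

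*Correctness.* A controller enforces $\varphi$ iff it eventually stops on every path.

If it stops after an uncertified word, then all consistent paths complete the task exactly one step after $\mathsf{stop}$. This violates $1$-step unpredictability.

If it stops after a certified word, then some consistent path completes the task at $\mathsf{stop}$, while the unmarked path completes it at $\mathsf{end}$. No estimate on that branch is secret.

Thus Problem 1 with $K=1$ has a solution iff the controller can force a certified word. Suppose the machine accepts. The controller plays its winning bits as long as the word is correct, and stops at the first certified prefix. By (C2), it always stops. Suppose instead that the machine rejects. Then the environment can emit a correct encoding using its own winning bits, and by (C1) no prefix is certified. This completes the reduction. ∎
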